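# The Weakest First Order Conditions for Convergence of Sample Average Approximation of Stochastic Programs with Complementarity Constraints in Slack Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sample average approximation (SAA) of stochastic programs with complementarity constraints in slack form, that is, with expected value equations over a finite union of polytopes. The integrands are light-tailed and have Lipschitz derivatives. To the linearized constraints at an optimal solution we attach a number $c\in\{0,1,\dots\}\cup\{\infty\}$. If the constraint noise at that solution has nonsingular covariance, the probability that SAA misses a given accuracy is $O(N^{-c/2})$, and it is exponentially small when $c=\infty$. For every linearization with finite $c$, some problem attains this rate. In this class the weakest first order condition is $c\ge1$ for convergence in probability, $c\ge3$ for almost sure convergence, and $c=\infty$ for exponential convergence. We also find the weakest condition for almost sure convergence when the noise has an independent additive part with a bounded density. For rational data, both almost sure conditions can be checked by a finite algorithm. The main tool is a covering theorem that identifies exactly which directions a smooth map on a union of polyhedral cones can omit, given its derivative.

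**Keywords:** sample average approximation, complementarity constraints, constraint qualification, covering theorem, recurrence of random walks.

**AMS subject classification:** 90C15, 90C33, 90C31, 49J53.

## 1 Introduction

The one-stage stochastic mathematical program with complementarity constraints is

$$
\min_{x,y}\ \mathbb E[f(x,y,\xi)]\quad\text{s.t.}\quad (x,y)\in D,\qquad 0\le y\perp \mathbb E[F(x,y,\xi)]\ge0, \tag{1}
$$

where $F$ takes values in $\mathbb R^m$. We take $D$ to be a polytope. With a slack vector $z$, $w=(x,y,z)$ and $H=F-z$, it becomes an instance of the *slack form*

$$
\min_w\ \mathbb E[f(w,\xi)]\quad\text{s.t.}\quad \mathbb E[H(w,\xi)]=0,\qquad w\in\Omega, \tag{2}
$$

where $\Omega\subset\mathbb R^n$ is a finite union of polytopes. Let $f_N$ and $H_N$ be the averages of $f(\cdot,\xi^k)$ and $H(\cdot,\xi^k)$ over the first $N$ terms of an iid sample. The SAA problem is

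$$
\min_w\ f_N(w)\quad\text{s.t.}\quad H_N(w)=0,\qquad w\in\Omega. \tag{3}
$$

Because the constraints are sampled, convergence of (3) requires a constraint qualification. Early work on (1) used strict complementarity or strong regularity [2, 14]. Liu, Xu and Ye [13] replaced these by MPEC-metric regularity, equivalently MPEC-NNAMCQ. They obtained bounded exact penalty parameters, and almost sure and exponential convergence of a penalized version of (3). Lew, Bonalli and Pavone [12] dispense with constraint qualifications by relaxing the sampled equations, and point out that little is known when the equations are enforced exactly.

In this paper we determine how far the qualification can be weakened. The *first order data* of (2) at a feasible point $\bar w$ are the tangent cone and the Jacobian

$$
\mathcal K=T_\Omega(\bar w),\qquad A=\nabla\,\mathbb E[H(\bar w,\xi)].
$$

A *first order condition* is any property of the pair $(\mathcal K,A)$.

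For convex $\mathcal K$, Robinson's condition $A\mathcal K=\mathbb R^m$ settles the question [15]. Under complementarity, surjectivity is not stable: Kelly and Watson [10] showed that a linear complementarity problem solvable for every right-hand side can lose this property under an arbitrarily small change of its matrix. The images of two branches may meet along a face and be pulled apart. Sufficient conditions against such behavior come from subinvertibility [11], degree theory [8] and directional regularity [9]; see also [4].

We describe the directions that can be lost exactly. They form a finite union of polyhedral cones, which we call the *crack cone*. Let $c$ be its codimension, with $c=\infty$ if it is empty. Our results, under the smoothness and tail conditions of Assumption 2.1, are the following.

- Among problems (2) in which $H(\bar w,\xi)$ has nonsingular covariance at an optimal solution $\bar w$, the weakest first order conditions are as follows (Theorems 4.2 and 4.3).

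| Property of SAA | Weakest condition |
|---|---|
| convergence in probability | $c\ge1$, that is, $A\mathcal K=\mathbb R^m$ |
| almost sure convergence | $c\ge3$ |
| error probability $O(N^{-k/2})$ | $c\ge k$ |
| exponential convergence | $c=\infty$ |

- If the noise has an independent additive part with a bounded density, the weakest condition for almost sure convergence is the absence of *wide* cracks of codimension at most two (Theorems 4.2 and 4.5).
- For rational data, both almost sure conditions reduce to a graph search and to mixed integer linear feasibility problems (Theorem 3.3).
- Every rate $N^{-k/2}$, $k\ge1$, occurs for a problem of the form (1) with quadratic data and Gaussian noise (Section 5).

MPEC-NNAMCQ forces $c=\infty$, so the finite values of $c$ all lie outside the theory based on metric regularity. The threshold three has a simple source. The sampling error has size $N^{-1/2}$, and at that scale a crack has width $O(1/N)$. Failure therefore requires a $c$-dimensional random walk to come back near its starting point, and this happens infinitely often only when $c\le2$.

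The sufficient conditions apply to (1) as they stand. The counterexamples in Theorem 4.3 belong to the larger class (2), because their integrands may depend on the slack. Those of Theorem 4.5 can be taken in the form (1), after one strictly complementary constraint is appended.

Section 2 contains definitions and preliminary facts. Section 3 develops the deterministic theory, and Section 4 proves the convergence results and their converses. Section 5 gives examples and concluding remarks.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(s)$ for the closed ball of radius $s$ about the origin, and $\mathbb D(X,Y)=\sup_{x\in X}\operatorname{dist}(x,Y)$. The distance to the empty set is $+\infty$. The letter $C$ denotes positive constants that may depend on the problem but not on $N$.

### 2.1 Convergence and the crack cone

**Assumption 2.1** *The functions $f$ and $H$ are measurable in $\xi$ and differentiable in $w$. On $\operatorname{conv}\Omega$, their values, their derivatives and the Lipschitz moduli of their derivatives are bounded by $\kappa(\xi)$, where $\mathbb E[e^{t\kappa(\xi)}]<\infty$ for some $t>0$.*

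Put $\bar f=\mathbb E[f(\cdot,\xi)]$ and $\bar H=\mathbb E[H(\cdot,\xi)]$. By [17, Theorem 5.1], for each $\beta>0$ the inequality

$$
\sup_{w\in\Omega}\big(|f_N(w)-\bar f(w)|+\|H_N(w)-\bar H(w)\|\big)\le\beta \tag{4}
$$

fails with probability exponentially small in $N$. In passing from (1) to (2) we bound the slack by a large constant. By the same estimate, this changes the SAA problem only with exponentially small probability.

Let $\vartheta,W^*$ and $\vartheta_N,W_N$ be the optimal values and solution sets of (2) and (3). Define

$$
\mathcal F_N(\alpha)=\{W_N=\emptyset\ \text{ or }\ |\vartheta_N-\vartheta|>\alpha\ \text{ or }\ \mathbb D(W_N,W^*)>\alpha\}.
$$

We say that SAA converges *in probability* if $\operatorname{Prob}\mathcal F_N(\alpha)\to0$ for every $\alpha>0$, and *exponentially* if each of these probabilities decays exponentially. It converges *almost surely* if, for every $\alpha>0$, w.p.1 only finitely many of the events $\mathcal F_N(\alpha)$ occur.

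From now on $\mathcal K\subset\mathbb R^n$ is a finite union of polyhedral cones and $A\in\mathbb R^{m\times n}$.

**Definition 2.2 (Crack cone)** A vector $q\ne0$ is *omissible* if there is a $C^\infty$ map $h:\mathbb R^n\to\mathbb R^m$ with $h(0)=0$ and $\nabla h(0)=A$ such that $sq\notin h(\mathcal K)$ for all $s>0$. The *crack cone* $\mathcal Q$ is the closure of the set of omissible vectors.

Theorem 3.4 shows that $\mathcal Q$ is a finite union of polyhedral cones. We set $c=m-\dim\mathcal Q$, and $c=\infty$ if $\mathcal Q=\emptyset$.

**Proposition 2.3**

(i) *If $P\subset\mathcal K$ is a convex cone, then $\mathcal Q\cap\operatorname{int}AP=\emptyset$.*

(ii) *$\mathcal Q$ has empty interior if and only if $A\mathcal K=\mathbb R^m$.*

(iii) *$\mathcal Q=\emptyset$ if NNAMCQ holds, that is, if $0\in A^T\lambda+\mathcal N_{\mathcal K}(0)$ implies $\lambda=0$, where $\mathcal N_{\mathcal K}$ is the limiting normal cone.*

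**Proof.** Part (i). Let $0\ne q\in\operatorname{int}AP$. Choose $d_1,\dots,d_m\in P$ such that the $Ad_i$ form a basis in which $q$ has positive coordinates. For any $h$ as in Definition 2.2, the inverse function theorem solves $h(\sum t_id_i)=sq$ with all $t_i>0$ when $s>0$ is small. Hence $q$ is not omissible.

Part (ii). Every vector in the open set $\mathbb R^m\setminus A\mathcal K$ is omissible, with $h=A$. If this set is empty, part (i) places $\mathcal Q$ in the boundaries of finitely many polyhedral cones.

Part (iii). By the Mordukhovich criterion [16, Section 9.G], each such $h$, restricted to $\mathcal K$, is metrically regular at the origin. So $h(\mathcal K)$ is a neighborhood of $0$. ∎

### 2.2 Compatible fans

The following standard construction is recalled in the appendix.

**Lemma 2.4** *There are a complete simplicial fan $\Sigma$ in $\mathbb R^m$, with ray generators $e_j$, and a simplicial fan $\Delta$ with support $\mathcal K$, such that $A$ sends each generator of $\Delta$ to $0$ or to some $e_j$, and each cone of $\Delta$ onto a cone of $\Sigma$. For rational data the fans can be computed.*

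We identify a cone of $\Delta$ with its set of generators. We write $J\in\Sigma$ when $\sigma_J=\operatorname{cone}\{e_j:j\in J\}$ is a cone of $\Sigma$ with these generators. A generator $v$ of $\Delta$ has *color* $j$ if $Av=e_j$, and $V_j$ is the set of generators of color $j$.

Each $q\in\mathbb R^m$ has a unique expansion

$$
q=\sum_j\tau_j(q)e_j,\qquad \tau_j(q)\ge0,\qquad S(q):=\{j:\tau_j(q)>0\}\in\Sigma .
$$

Likewise each $d\in\mathcal K$ has a unique expansion $d=\sum_v\lambda_v(d)v$ in $\Delta$. The coefficients are continuous and piecewise linear, and $\tau_j(Ad)=\sum_{v\in V_j}\lambda_v(d)$. For $j\in S(Ad)$ put

$$
\mu_j(d)=\frac1{\tau_j(Ad)}\sum_{v\in V_j}\lambda_v(d)\,v .
$$

This vector depends continuously on $d$ where it is defined, and it lies in the smallest cone of $\Delta$ containing $d$. Let $M=m\max\{1,\|v\|,\|e_j\|\}$, the maximum being over all generators. For $T\subset S(Ad)$ and $t\in\mathbb R^T_+$, the point $w(t)=\sum_{j\in T}t_j\mu_j(d)$ satisfies

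$$
w(t)\in\mathcal K,\qquad Aw(t)=\sum_{j\in T}t_je_j,\qquad \|w(t)-w(t')\|\le M\|t-t'\|_\infty . \tag{5}
$$

Fix $L\ge1$ with $\|\tau(q)-\tau(q')\|_\infty\le L\|q-q'\|$ for all $q,q'$, and put $K=2LM$. For $J\in\Sigma$, the set

$$
\mathcal K_J=\{d\in\mathcal K:J\subset S(Ad)\}
$$

is relatively open in $\mathcal K$. On it we define the *base point* $b_J(d)=\sum_{j\in J}\mu_j(d)\in\mathcal K_J$.

### 2.3 Random walks

**Lemma 2.5** *Let $Y_N$ be the partial sums of iid centered vectors in $\mathbb R^k$ with finite nonsingular covariance.*

(i) *$\sup_a\operatorname{Prob}\{\|Y_N-a\|\le R\}\le CR^kN^{-k/2}$ for all $R\ge1$.*

(ii) *If the summands have a bounded density, the density of $Y_N$ is at most $CN^{-k/2}$.*

(iii) *Let $0\le k\le2$ and $\delta>0$. Let $Y'_N$ be a random walk independent of $(Y_N)$, and let $B_N$ be Borel sets with $\liminf\operatorname{Prob}\{Y'_N\in B_N\}>0$. Then w.p.1 there are infinitely many $N$ with $\|Y_N\|<\delta$ and $Y_N'\in B_N$.*

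**Proof.** Part (i) is Esseen's concentration inequality [6], and part (ii) follows from the local limit theorem for densities [1, Section 19]. In part (iii), the Chung–Fuchs theorem [5] gives infinitely many $N$ with $\|Y_N\|<\delta$. Conditioning on $(Y_N)$ and applying Fatou's lemma along these times shows that the stated event has positive probability. The Hewitt–Savage law makes this probability one. ∎

## 3 Solvability of the perturbed linearized system

### 3.1 Cracks

The next definition is a boundary rule of the kind used in the Sperner and KKM lemmas. Each point must carry a label that does not occur in the expansion of its image.

**Definition 3.1** Let $\emptyset\ne J\in\Sigma$. A *labeling* for $J$ is a family of relatively open sets $O_j\subset\mathcal K_J$, $j\notin J$, such that $\Lambda(d)=\{j:d\in O_j\}$ satisfies

$$
J\cup\Lambda(d)\in\Sigma\quad\text{and}\quad\Lambda(d)\not\subset S(Ad)\qquad\text{for all }d\in\mathcal K_J. \tag{6}
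$$

If a labeling exists, $J$ is a *crack* of codimension $m-|J|$. The crack is *wide* if some labeling satisfies $\Lambda(d)=\Lambda(b_J(d))$ for all $d\in\mathcal K_J$.

**Proposition 3.2** *If $J$ is a crack, there is a $C^\infty$ map $h$ with $h(0)=0$, $\nabla h(0)=A$ and $h(\mathcal K)\cap\operatorname{ri}\sigma_J=\emptyset$.*

**Proof.** Every open subset of $\mathbb R^n$ is the positivity set of a nonnegative $C^\infty$ function. So there are smooth $\psi_j\ge0$ with $\{\psi_j>0\}\cap\mathcal K=O_j$. As $0\notin\mathcal K_J$, we have $\psi_j(0)=0$ and hence $\nabla\psi_j(0)=0$. Put

$$
h(d)=Ad-\sum_{j\notin J}\psi_j(d)e_j .
$$

Suppose $d\in\mathcal K$ and $h(d)=q\in\operatorname{ri}\sigma_J$. If $d\notin\mathcal K_J$, then $Ad=q$ and $S(Ad)=J$, a contradiction. If $d\in\mathcal K_J$, the first part of (6) shows that $q+\sum\psi_j(d)e_j$ gives the expansion of $Ad$ in $\Sigma$. Then $S(Ad)=J\cup\Lambda(d)$, contrary to the second part. ∎

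### 3.2 Cracks of codimension at most two

Fix a nonempty $J\in\Sigma$. A *frame* is a cone $\phi\in\Delta$ consisting of exactly one generator of each color in $J$. Put $b_\phi=\sum_{v\in\phi}v$. Two frames are *adjacent* if their union belongs to $\Delta$. A *neighbor* of $\phi$ is a generator $v$, with a color outside $J$, such that $\phi\cup\{v\}\in\Delta$.

If $|J|=m-2$, the link of $J$ in $\Sigma$ is a cycle of some length $p\ge3$. We then identify it with $\mathbb R/p\mathbb Z$, with its vertices at the integers. Consider the following system. The unknowns are a real number $t_\phi$ for each frame, an integer $n_{\phi\phi'}$ for each ordered pair of adjacent frames, and, for each neighbor $v$ of $\phi$, an integer $a_{\phi v}$ congruent modulo $p$ to the color of $v$:

$$
\begin{aligned}
n_{\phi\phi'}+n_{\phi'\phi''}&=n_{\phi\phi''} &&\text{if }\phi\cup\phi'\cup\phi''\in\Delta,\\
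a_{\phi v}-a_{\phi'v}&=p\,n_{\phi\phi'} &&\text{if }\phi\cup\phi'\cup\{v\}\in\Delta,\\
|a_{\phi v}-a_{\phi v'}|&\le1 &&\text{if }\phi\cup\{v,v'\}\in\Delta,\\
0\le a_{\phi v}-t_\phi&\le p &&\text{for each neighbor }v\text{ of }\phi .
\end{aligned}\tag{7}
$$

Franek and Krčál [7, Lemma 2.4] use components and integer cocycles to decide robust solvability of one or two equations under continuous perturbations. We borrow that idea. The last line of (7) is the additional restriction that arises for perturbations with small derivative.

**Theorem 3.3**

(i) *If $|J|=m$, then $J$ is a crack if and only if there is no frame. Such a crack is wide.*

(ii) *If $|J|=m-1$, then $J$ is a crack if and only if no component of the adjacency graph of frames has neighbors of two colors. Such a crack is wide.*

(iii) *If $|J|=m-2$, then $J$ is a crack if and only if (7) is solvable. It is a wide crack if and only if (7) is solvable with strict inequalities in the last line. In particular, it is wide if some labeling has two labels at every $b_\phi$.*

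**Proof.** For $\gamma\in\Delta$ let $U_\gamma=\{d\in\mathcal K:\lambda_v(d)>0\text{ for all }v\in\gamma\}$. This set is relatively open and star-shaped about $\sum_{v\in\gamma}v$. Two such sets meet exactly when $\gamma\cup\gamma'\in\Delta$, and their intersection is then $U_{\gamma\cup\gamma'}$. The sets $U_\phi$, over all frames, cover $\mathcal K_J$.

Part (i). No label can be added to $J$, so (6) holds exactly when $\mathcal K_J=\emptyset$.

Part (ii). The link of $J$ consists of two vertices that cannot be used together. A labeling is thus a locally constant choice of one of them, different from any color in $S(Ad)\setminus J$. The components of $\mathcal K_J$ correspond to those of the graph, which gives the criterion. The segment from $d$ to $b_J(d)$ lies in $\mathcal K_J$, so both points have the same label.

Part (iii). Let $I(d)\subset\mathbb R/p\mathbb Z$ be the closed cell spanned by $S(Ad)\setminus J$. It is empty, a vertex or an edge. A labeling exists if and only if there is a continuous map

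$$
u:\mathcal K_J\to\mathbb R/p\mathbb Z\quad\text{with}\quad u(d)\notin I(d)\ \text{ for all }d. \tag{8}
$$

Indeed, given a labeling, a partition of unity whose members are positive exactly on the $O_j$ defines a point $u(d)$ in the open cell spanned by $\Lambda(d)$. Conversely, given $u$, let $O_j$ be the preimage of the open star of $j$. Under these constructions, wide labelings correspond to maps with $u=u\circ b_J$.

Suppose (8) holds. Lift $u$ to a continuous $u_\phi:U_\phi\to\mathbb R$. Put $t_\phi=u_\phi(b_\phi)$ and $n_{\phi\phi'}=(u_\phi-u_{\phi'})/p$, which is a constant integer on $U_{\phi\cup\phi'}$. On the connected set $U_{\phi\cup\{v\}}$, the map $u$ avoids the color of $v$. So exactly one integer $a_{\phi v}$ of that color satisfies

$$
u_\phi<a_{\phi v}<u_\phi+p\quad\text{on }U_{\phi\cup\{v\}} .
$$

The first two lines of (7) follow. The third holds because the lift of $I(d)$ into $(u_\phi(d),u_\phi(d)+p)$ has length at most one. The last follows by evaluating at $b_\phi+\theta v$ and letting $\theta\downarrow0$.

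The last line is strict if $u=u\circ b_J$, since $u_\phi$ is then constant along this segment. It is also strict if $b_\phi$ has two labels, since $t_\phi$ is then not an integer.

Conversely, let (7) hold. The functions

$$
\beta_\phi(d)=\prod_{v\in\phi}\lambda_v(d)\Big/\prod_{j\in J}\tau_j(Ad)
$$

form a partition of unity on $\mathcal K_J$. They depend only on $b_J(d)$, and $\beta_\phi$ is positive exactly on $U_\phi$. For $d\in U_\phi$ put

$$
u^0_\phi(d)=\sum_{\phi'}\beta_{\phi'}(d)\,(t_{\phi'}+p\,n_{\phi\phi'}),\qquad
u_\phi(d)=\frac{u^0_\phi(d)+\sum_v\lambda_v(d)\,(a_{\phi v}-p/2)}{1+\sum_v\lambda_v(d)},
$$

where $\phi'$ runs over the frames adjacent to $\phi$, including $\phi$, and $v$ runs over the neighbors of $\phi$. By the first two lines of (7), these functions glue modulo $p$ to continuous maps $u^0$ and $u$ on $\mathcal K_J$.

Let $v$ be a neighbor with $\lambda_v(d)>0$. Then

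$$
a_{\phi v}-u^0_\phi(d)=\sum_{\phi'}\beta_{\phi'}(d)(a_{\phi'v}-t_{\phi'})\in[0,p].
$$

For every neighbor $v'$ with $\lambda_{v'}(d)>0$, the third line of (7) and $p\ge3$ give $a_{\phi v}-(a_{\phi v'}-p/2)\in(0,p)$. Hence $a_{\phi v}-u_\phi(d)\in(0,p)$. These integers $a_{\phi v}$ span a lift of $I(d)$, so (8) holds. If the last line of (7) is strict, $u^0$ itself satisfies (8), and the crack is wide. ∎

### 3.3 A covering theorem

We now show that cracks are the only obstruction to solvability, even for perturbations that are merely Lipschitz.

**Theorem 3.4** *The crack cone $\mathcal Q$ is the union of the cones $\sigma_J$ over all cracks $J$. Moreover, let $s>0$ and $0<\varepsilon\le K^{-2}$, and let $r:\mathcal K\cap B(Ks)\to\mathbb R^m$ be Lipschitz with modulus $\varepsilon$ and $r(0)=0$. Let $Z$ be the set of $q\in B(s)$ for which the system*

$$
Ad+r(d)=q,\qquad d\in\mathcal K,\qquad\|d\|\le K\|q\| \tag{9}
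$$

*has no solution. Then*

(i) *$\operatorname{dist}(q,\mathcal Q)\le K^2\varepsilon\|q\|$ for every $q\in Z$; in particular, $Z=\emptyset$ if $c=\infty$;*

(ii) *if there is no wide crack of codimension at most two, the Lebesgue measure of $Z$ is at most $C\varepsilon^3s^m$, where $C$ depends only on the fans.*

**Proof.** Put $\ell=LM\varepsilon=K\varepsilon/2\le1/4$.

*Step 1: partial solutions.* Let $q\in B(s)$, $d\in\mathcal K$ and $T\subset S(Ad)$, and let $w(t)$ be as in (5). The map

$$
\Phi_T(t)=\big(\tau_j(q-r(w(t)))\big)_{j\in T}
$$

is an $\ell$-contraction of $[0,2Ls]^T$ into itself in the maximum norm. Let $t^T$ be its fixed point, and put

$$
\Gamma^T(d)=q-r(w(t^T)),\qquad \rho^T(d)=\max_{j\notin T}\tau_j(\Gamma^T(d)).
$$

Both depend continuously on $d\in\mathcal K_T$. Since $\|t^T\|_\infty\le L\|q\|+\ell\|t^T\|_\infty$, we have

$$
\|w(t^T)\|\le K\|q\|,\qquad\|\Gamma^T(d)-q\|\le K\varepsilon\|q\|. \tag{10}
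$$

If $\rho^T(d)=0$, then $\Gamma^T(d)=\sum_{j\in T}t^T_je_j=Aw(t^T)$, so $w(t^T)$ solves (9). Thus $\rho^T(d)>0$ for all such $T$ and $d$ whenever $q\in Z$.

*Step 2: comparison.* Let $T\subset S=S(Ad)$, and extend $t^T$ by zeros to $S$. The vector $\Phi_S(t^T)-t^T$ vanishes on $T$, and its other entries lie in $[0,\rho^T(d)]$. Hence $\|t^S-t^T\|_\infty\le\rho^T(d)/(1-\ell)$, and

$$
\|\tau(\Gamma^S(d))-\tau(\Gamma^T(d))\|_\infty\le\frac{\ell}{1-\ell}\,\rho^T(d)\le K\varepsilon\,\rho^T(d). \tag{11}
$$

*Step 3: a labeling.* Let $q\in Z$, so that $q\ne0$. Put

$$
J=\{j:\tau_j(q)>LK\varepsilon\|q\|\}\in\Sigma .
$$

Then

$$
\operatorname{dist}(q,\sigma_J)\le MLK\varepsilon\|q\|=\tfrac12K^2\varepsilon\|q\|<\|q\|, \tag{12}
$$

so $J\ne\emptyset$. For $j\notin J$ define the relatively open set

$$
O_j=\bigcup_{T\in\Sigma,\ J\subset T,\ j\notin T}\big\{d\in\mathcal K_T:\ \tau_j(\Gamma^T(d))>K\varepsilon\,\rho^T(d)\big\}.
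$$

Let $d\in\mathcal K_J$ and $S=S(Ad)$. By (11), every label of $d$ belongs to $S(\Gamma^S(d))$. By (10), so does every element of $J$. Therefore $J\cup\Lambda(d)\in\Sigma$. Since $\rho^S(d)>0$ and $K\varepsilon<1$, an index attaining $\rho^S(d)$ is a label outside $S$. This proves (6), so $J$ is a crack.

*Step 4: the crack cone.* Let $\mathcal Q'$ be the union of the $\sigma_J$ over all cracks. Proposition 3.2 gives $\mathcal Q'\subset\mathcal Q$. Conversely, suppose a map $h$ as in Definition 2.2 omits the ray of a unit vector $q$. The Lipschitz modulus of $r=h-A$ on $B(Ks)$ tends to zero with $s$. Applying Step 3 to $sq$ and letting $s\downarrow0$ gives $q\in\mathcal Q'$. Thus $\mathcal Q=\mathcal Q'$, and (12) proves part (i).

*Step 5: the measure bound.* Under the hypothesis of part (ii), Theorem 3.3 shows that the crack $J$ of Step 3 has codimension at least two. By (12), the points $q\in Z$ for which it has codimension at least three occupy measure at most $C\varepsilon^3s^m$.

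Suppose $|J|=m-2$. Since $J$ is not wide, Theorem 3.3(iii) gives a frame $\phi$ such that $b_\phi$ has a single label $j$. Write $\Gamma=\Gamma^J(b_\phi)$. By (10) and the definition of $J$, we have $\rho^J(b_\phi)\le2LK\varepsilon s$. The coordinates of $\Gamma$ outside $J\cup\{j\}$ are at most $K\varepsilon\rho^J(b_\phi)$. Therefore

$$
\|\Gamma\|\le2s,\qquad\operatorname{dist}(\Gamma,\operatorname{span}\sigma_J)\le C\varepsilon s,\qquad\operatorname{dist}(\Gamma,\operatorname{span}\sigma_{J\cup\{j\}})\le C\varepsilon^2s .
$$

These inequalities confine $\Gamma$ to a set of measure at most $C\varepsilon^3s^m$.

For fixed $J$ and $\phi$, Step 1 defines $\Gamma$ for every $q\in B(s)$. The fixed point $t^J$ is Lipschitz in $q$ with modulus $L/(1-\ell)$. So $q\mapsto\Gamma-q$ has modulus $\ell/(1-\ell)\le1/3$, and $q\mapsto\Gamma$ has an inverse with modulus $3/2$. Summing over the finitely many triples $(J,\phi,j)$ completes the proof. ∎

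Theorems 3.3 and 3.4 give a finite algorithm for rational data. Compute the fans and apply the tests to every nonempty $J\in\Sigma$ with $|J|\ge m-2$. Then $c\ge3$ if and only if no crack is found. The same tests detect the wide cracks.

## 4 Asymptotic convergence analysis

### 4.1 Sufficient conditions

We say that the noise is *diffuse* if $\xi=(\xi',\eta)$ and $H(w,\xi)=H^0(w,\xi')-\eta$, where $\eta$ is independent of $\xi'$ and has finite variance and a bounded density.

**Proposition 4.1** *Let Assumption 2.1 hold, and let $\bar w$ be feasible for (2), with first order data $(\mathcal K,A)$. Let $\mathcal E_N$ be the event that (3) has no feasible point within distance $K\|H_N(\bar w)\|$ of $\bar w$.*

(i) *If $c=\infty$, then $\operatorname{Prob}\mathcal E_N$ decays exponentially.*

(ii) *If $c<\infty$ and $H(\bar w,\xi)$ has nonsingular covariance, then $\operatorname{Prob}\mathcal E_N\le CN^{-c/2}$.*

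(iii) *If the noise is diffuse and there is no wide crack of codimension at most two, then $\sum_N\operatorname{Prob}\mathcal E_N<\infty$.*

**Proof.** Near $\bar w$, the set $\Omega$ coincides with $\bar w+\mathcal K$. The equation $H_N(\bar w+d)=0$ is the equation in (9) with

$$
q_N=-H_N(\bar w),\qquad r_N(d)=H_N(\bar w+d)-H_N(\bar w)-Ad .
$$

Let $X_N=\sum_{k\le N}\big(H(\bar w,\xi^k),\ \nabla H(\bar w,\xi^k)-A\big)$. This is a centered random walk with light tails.

Outside an event of exponentially small probability, the sample mean of $\kappa$ is at most $\mathbb E\kappa+1$, and $\|X_N\|/N$ is below any prescribed constant. In that case, for every sufficiently small $s\ge\|X_N\|/N$,

$$
\|q_N\|\le s,\quad\text{and } r_N\text{ is Lipschitz with modulus }Cs\text{ on }\mathcal K\cap B(Ks). \tag{13}
$$

Part (i) now follows from Theorem 3.4(i).

Part (ii). We may assume $c\ge1$. Take $s=\|X_N\|/N$. When (13) holds, $\mathcal E_N$ implies

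$$
\operatorname{dist}(Nq_N,\sigma_J)\le C\|X_N\|^2/N
$$

for some crack $J$. Fix $J$, and let $Y_N$ be the orthogonal projection of $Nq_N$ onto a $c$-dimensional subspace orthogonal to $\sigma_J$. The probability of the last inequality is at most

$$
\sum_{i\ge1}\operatorname{Prob}\big\{\|Y_N\|\le Ci^2,\ \|X_N\|\ge(i-1)\sqrt N\big\}.
$$

Split the sample into two halves. On the $i$th event, one half contributes a sum of norm at least $(i-1)\sqrt N/2$ to $X_N$. The moments of order $2c+2$ of these sums are $O(N^{c+1})$, so this has probability at most $Ci^{-2c-2}$. Given that half, Lemma 2.5(i) applied to the other half bounds the probability of $\|Y_N\|\le Ci^2$ by $Ci^{2c}N^{-c/2}$. Summing over $i$ and $J$ gives the claim.

Part (iii). Take $s=N^{-1/2+\gamma}$ with $\gamma=1/(4m+12)$. By Markov's inequality for a high moment, (13) fails with probability $O(N^{-2})$. The map $r_N$ depends only on the sample of $\xi'$. Given that sample, $q_N$ has density at most $CN^{m/2}$, by Lemma 2.5(ii). Theorem 3.4(ii) therefore gives

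$$
\operatorname{Prob}\mathcal E_N\le CN^{m/2}s^{m+3}+O(N^{-2})=O(N^{-5/4}).\qquad∎
$$

**Theorem 4.2** *Let Assumption 2.1 hold, and let $(\mathcal K,A)$ be the first order data at an optimal solution $\bar w$ of (2).*

(i) *If $c=\infty$, SAA converges exponentially and almost surely.*

(ii) *If $c<\infty$ and $H(\bar w,\xi)$ has nonsingular covariance, then $\operatorname{Prob}\mathcal F_N(\alpha)=O(N^{-c/2})$ for every $\alpha>0$. In particular, SAA converges in probability if $c\ge1$, and almost surely if $c\ge3$.*

(iii) *If the noise is diffuse and there is no wide crack of codimension at most two, SAA converges almost surely.*

**Proof.** By compactness, there is $\beta\in(0,\alpha/2)$ such that every $w\in\Omega$ with $\|\bar H(w)\|\le2\beta$ and $\bar f(w)\le\vartheta+3\beta$ satisfies

$$
\operatorname{dist}(w,W^*)\le\alpha\quad\text{and}\quad\bar f(w)\ge\vartheta-\alpha/2 .
$$

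Outside $\mathcal E_N$ and an event of exponentially small probability, (4) holds and (3) has a feasible point $w'$ with $\bar f(w')\le\vartheta+\beta$. Then $W_N\neq\emptyset$ and $\vartheta_N\le\vartheta+2\beta$. Each $w\in W_N$ has $\bar f(w)\le\vartheta+3\beta$ and $\|\bar H(w)\|\le\beta$. Hence $\operatorname{dist}(w,W^*)\le\alpha$ and $\vartheta_N\ge\vartheta-\alpha$, so $\mathcal F_N(\alpha)$ does not occur. The conclusions follow from Proposition 4.1 and the Borel–Cantelli lemma. ∎

The condition is needed at only one optimal solution. The proof also covers the partial penalty scheme of [13], which minimizes $f_N+\rho\|H_N\|_1$ over $\Omega$. Comparison with $w'$ shows that a minimizer satisfies $\bar f(w)\le\vartheta+3\beta$ and $\|H_N(w)\|\le C/\rho$. So the same probability bounds hold simultaneously for all $\rho\ge\rho(\alpha)$. In particular, a penalty parameter tending to infinity may depend on the sample and may grow arbitrarily fast.

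### 4.2 Necessity

**Theorem 4.3** *Let $(\mathcal K,A)$ have $c<\infty$. There is a problem (2), with $C^\infty$ integrands and finitely supported additive noise of nonsingular covariance, whose unique solution has first order data $(\mathcal K,A)$ and for which*

$$
\operatorname{Prob}\{(3)\text{ is infeasible}\}\ge C^{-1}N^{-c/2}\quad\text{for all }N .
$$

*If $c\le2$, then w.p.1 problem (3) is infeasible for infinitely many $N$.*

**Proof.** Take a crack $J$ of codimension $c$, and the map $h$ of Proposition 3.2. Extend the vectors $e_j$, $j\in J$, to a basis $g_1,\dots,g_m$ in which they come first. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $\{-1,0,1\}$, and put

$$
\Omega=\mathcal K\cap[-1,1]^n,\qquad f(w,\xi)=\|w\|^2,\qquad H(w,\xi)=h(w)-\sum_i\xi_ig_i .
$$

The origin is the unique solution, and it has the required data. Problem (3) is infeasible whenever the sample sums of the first $m-c$ coordinates are positive and those of the last $c$ coordinates are zero. These two events are independent. The first has probability at least $3^{-m}$. The second has probability at least $C^{-1}N^{-c/2}$, by the local limit theorem on the lattice. For $c\le2$, apply Lemma 2.5(iii) with $\delta=1$. ∎

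Theorems 4.2 and 4.3 establish the table in the introduction. Diffuse noise does not hit a lower dimensional cone exactly, so in that case we need to open the crack to a definite width.

**Lemma 4.4** *Let $J$ be a wide crack and $q^*=\sum_{j\in J}e_j$. There is a bounded $C^\infty$ map $G:\mathbb R^n\to\mathbb R^m$, with bounded derivatives, that has the following property. For every sufficiently small $\delta>0$, and then every sufficiently small $s>0$,*

$$
Ad-s^2G(\hat d/s)\notin P(s):=\{q:\ \|q-sq^*\|\le\delta s,\ \operatorname{dist}(q,\operatorname{span}\sigma_J)\le\delta s^2\}
$$

*whenever $d\in\mathcal K$ and $\|\hat d-d\|\le2\delta s$.*

**Proof.** If $\mathcal K_J=\emptyset$, take $G=0$. Otherwise fix a wide labeling and write $b=b_J$. The set $X=b(\mathcal K_J)$ is a finite union of polytopes. Choose Lipschitz functions $\psi_j\ge0$ on $X$ that are positive exactly on $O_j\cap X$, and put $g=\sum_{j\notin J}\psi_je_j$.

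We claim that, for some $\delta_0>0$,

$$
\max_{j\notin S(Ad)}\psi_j(b(d))\ge\delta_0\quad\text{for all }d\in\mathcal K_J. \tag{14}
$$

Take a cone of $\Delta$ whose set of colors $S$ contains $J$, and a point $x\in X$ in that cone. Adding to $x$ the generators of the cone with colors outside $J$ gives a point $d$ with $b(d)=x$ and $S(Ad)=S$. By (6), $\max_{j\notin S}\psi_j(x)>0$. Compactness and the finiteness of $\Delta$ give (14).

On the fiber $\Psi=\{d\in\mathcal K:Ad=q^*\}$, the map $b$ is the sum of the terms $\lambda_v(d)v$ over the colored generators. Each $\lambda_v$ is Lipschitz on $\mathcal K$: by Hoffman's bound, points $d,d'$ of two cones of $\Delta$ lie within $C\|d-d'\|$ of a point of their common face. Thus $g\circ b$ is bounded and Lipschitz on $\Psi$. Extend it to a bounded Lipschitz map on $\mathbb R^n$ and mollify. This gives $G$ with $\|G-g\circ b\|\le\delta_0/(2L)$ on $\Psi$. The constants below do not depend on $\delta$ or $s$.

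Suppose that $Ad-s^2G(\hat d/s)=q\in P(s)$. For small $s$ we have $\|Ad/s-q^*\|\le2\delta$, so $d\in\mathcal K_J$. Write

$$
d/s=d_0+\sum_{j\in S(Ad)}\tau_j(Ad/s)\,\mu_j(d),
$$

where $d_0$ collects the generators annihilated by $A$. The point $d_0+b(d)$ lies in $\Psi$, has base point $b(d)$, and is within $C\delta$ of $d/s$. Hence

$$
\|G(\hat d/s)-g(b(d))\|\le\delta_0/(2L)+C\delta .
$$

The orthogonal projection $q'$ of $q$ on $\operatorname{span}\sigma_J$ lies in $\sigma_J$, and

$$
\|Ad-q'-s^2g(b(d))\|\le\big(\delta_0/(2L)+C\delta\big)s^2 .
$$

By (6), $\tau_j(q'+s^2g(b(d)))=s^2\psi_j(b(d))$ for $j\notin J$. Choosing $j$ by (14) gives

$$
0=\tau_j(Ad)\ge(\delta_0/2-C\delta)s^2,
$$

which is false for small $\delta$. ∎

**Theorem 4.5** *Let $(\mathcal K,A)$ have a wide crack of codimension $k$.*

(i) *There is a problem (2), satisfying Assumption 2.1 and with additive standard Gaussian noise, whose unique solution has first order data $(\mathcal K,A)$ and for which (3) is infeasible with probability at least $C^{-1}N^{-k/2}$ for large $N$. If $k\le2$, then w.p.1 it is infeasible for infinitely many $N$.*

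(ii) *If $(\mathcal K,A)$ comes from a feasible point of a problem (1), the same conclusions hold for a problem of the form (1) with one more, strictly complementary, constraint. Its first order data are $(\mathcal K\times\mathbb R,\ A\oplus1)$.*

**Proof.** Let $J$ be the crack, and take $G$ and a small $\delta$ from Lemma 4.4. Let $s_i=4^{-i}$. Let $\chi$ be a smooth function with compact support in $(1/2,2)$ that equals one on $[3/4,3/2]$.

Part (i). Put

$$
r(d)=-\sum_{i\ge i_0}s_i^2\,\chi\Big(\frac{\|Ad\|}{s_i\|q^*\|}\Big)\,G(d/s_i).
$$

The terms have disjoint supports and uniformly bounded second derivatives, and the series converges in $C^1$. So $\nabla r$ is Lipschitz. Also $\|r(d)\|\le C\|Ad\|^2$, and for large $i_0$ we have $\|r(d)\|\le\|Ad\|/2$.

Suppose $d\in\mathcal K$ and $Ad+r(d)\in P(s_i)$ with $i$ large. Then $\|Ad\|\le Cs_i$, and hence $\|Ad-s_iq^*\|\le2\delta s_i$. It follows that $r(d)=-s_i^2G(d/s_i)$, contrary to Lemma 4.4. Therefore, with $\Omega$ and $f$ as in Theorem 4.3 and $H(w,\xi)=Aw+r(w)-\xi$, problem (3) is infeasible whenever the sample mean $\bar\xi_N$ lies in such a set $P(s_i)$.

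For each large $N$, choose $s=s_i\in[N^{-1/2},4N^{-1/2})$. Split $N\bar\xi_N$ into its component $Y'_N$ in $\operatorname{span}\sigma_J$ and its orthogonal component $Y_N$. These are independent Gaussian random walks. We have $\bar\xi_N\in P(s)$ if

$$
\|Y'_N/N-sq^*\|\le\delta s/2\quad\text{and}\quad\|Y_N\|<\delta/2 . \tag{15}
$$

The probability of the first event is bounded below, and that of the second has order $N^{-k/2}$. For $k\le2$, apply Lemma 2.5(iii).

Part (ii). Let $(\bar x,\bar y,\bar z)$ be the given point and $\omega=(x,y)-(\bar x,\bar y)$. Then $A(\omega,z-\bar z)=B\omega-(z-\bar z)$, where $B$ is the Jacobian of $\mathbb E[F]$. Intersect $D$ with a small box about $(\bar x,\bar y)$, and append a variable $y_{m+1}=1+t$ with $|t|\le1/2$. Minimize $\|\omega\|^2+t^2$, with constraint functions

$$
F=\bar z+B\omega-\sum_{i\ge i_0}s_i^2\chi(t/s_i)\,G\Big(\frac{(\omega,\ B\omega-s_iq^*)}{s_i}\Big)-\xi,\qquad F_{m+1}=t-\xi_{m+1},
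$$

where $(\xi,\xi_{m+1})$ is standard Gaussian. As before, the derivatives are Lipschitz, and the sum and its derivative vanish at $t=0$.

Add to the first event in (15) the requirement that the sample mean of $\xi_{m+1}$ lie in $[3s/4,3s/2]$. Its probability remains bounded below. On the resulting event, with $N$ large, a feasible point of the SAA problem has $\chi(t/s)=1$. It gives a vector $d=(\omega,z-\bar z)\in\mathcal K$ with

$$
Ad-s^2G(\hat d/s)=\bar\xi_N\in P(s),\qquad \hat d=(\omega,B\omega-sq^*).
$$

Since $\|\hat d-d\|\le\delta s+Cs^2\le2\delta s$, this contradicts Lemma 4.4. The proof ends as in part (i). ∎

Thus, for diffuse noise, the absence of wide cracks of codimension at most two is the weakest first order condition for almost sure convergence in (2). In particular, it does not depend on the choice of fans. For the model (1), it is the weakest among the conditions that are preserved when a decoupled regular equation is appended to the linearization. MPEC-LICQ and MPEC-NNAMCQ are conditions of this kind.

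## 5 Examples and concluding remarks

### 5.1 Every polynomial rate occurs in the original model

Fix $k\ge1$ and let $I=\{\pm1,\dots,\pm k\}$. The upper level variables are $u\in\mathbb R^I$ and $x\in\mathbb R^k$. The lower level variables are $y_0$, $y_j$ for $j\in I$, and $v\in\mathbb R^k$. Write $t=\sum_{j\in I}y_j$. Let $D$ be given by the bounds $[-1,1]$ on all variables and by

$$
u\ge0,\qquad v_i=t,\qquad y_i-t\le x_i\le t-y_{-i}\qquad(1\le i\le k).
$$

Minimize the squared norm of all the variables over $D$, subject to

$$
\begin{aligned}
&0\le y_0\perp\mathbb E[t-\xi_0]\ge0,\\
&0\le y_j\perp\mathbb E\Big[y_j-u_j+\sum_{l\ne j}u_l-\xi_j\Big]\ge0&&(j\in I),\\
&0\le v_i\perp\mathbb E[x_i+y_i^2-y_{-i}^2-\zeta_i]\ge0&&(1\le i\le k),
\end{aligned}\tag{16}
$$

where $(\xi,\zeta)$ is standard Gaussian. The origin is the unique solution.

**Proposition 5.1** *Problem (16) has $c=k$, and $\operatorname{Prob}\mathcal F_N(\alpha)$ has exact order $N^{-k/2}$ for every $\alpha>0$. SAA converges in probability for every $k$, almost surely if and only if $k\ge3$, and exponentially for no $k$.*

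**Proof.** Replace the noise by fixed values with $\xi_0>0$ and $\xi_j<0$ for all $j\in I$. At a feasible point,

$$
y_j=\Big(u_j-\sum_{l\ne j}u_l+\xi_j\Big)_+ .
$$

Any two of the arguments have a negative sum, so at most one $y_j$, $j\in I$, is positive. Since $t\ge\xi_0>0$, exactly one is positive, and the last constraints of (16) hold as equations. If $y_i=t$ with $i>0$, then $x_i\ge0$ and $\zeta_i\ge t^2$. If $y_{-i}=t$, then $\zeta_i\le-t^2$. The system is therefore infeasible when $\max_i|\zeta_i|<\xi_0^2$. The bounds $[-1,1]$ were not used, so taking $\zeta=0$ shows that $c\le k$.

Now consider the linearized system with $\zeta_i>0$. It is solved by taking $u_i$ large, the other $u_j$ zero, $y_i=t=u_i+\xi_i$, the other $y_j$ and $y_0$ zero, and $x=\zeta$. All these solutions lie in one convex piece of $\mathcal K$. The case $\zeta_i<0$ is symmetric. By Proposition 2.3(i), $\mathcal Q\subset\{\zeta=0\}$, and so $c=k$.

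Theorem 4.2 gives the upper bound and the convergence claims. For the lower bound, require that the sample sum of $\xi_0$ exceed $\sqrt N$, that those of the $\xi_j$ be negative, and that the sample sum of $\zeta$ have norm less than one. This event forces infeasibility and has probability of order $N^{-k/2}$. If $k\le2$, it occurs infinitely often, by Lemma 2.5(iii). ∎

### 5.2 Concluding remarks

Proposition 4.1 concerns only the constraints, so it applies to any smooth stochastic equation over a finite union of polyhedra. This includes stochastic variational inequalities over polyhedra. It also includes the M- and S-stationarity systems of (1) in the primal and dual variables, when those systems satisfy Assumption 2.1. There it gives conditions under which a prescribed stationary pair is the limit of SAA stationary pairs. The results of [13] go in the opposite direction.

The algorithm of Section 3 is finite, but the fans can be exponentially large. It determines $c$ when $c\le2$. It also determines $c$ when $m\le3$, since a finite value of $c$ is at most $m-1$. We do not claim an algorithm for $c$ in general: in higher codimension a labeling involves maps into spheres of dimension two or more, for which extension problems can be undecidable [3].

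Finally, we have not determined whether $c\ge3$ remains necessary within the subclass (1) when discrete noise is allowed.

## References

[1] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*, Wiley, New York, 1976.

[2] S. I. Birbil, G. Gürkan and O. Listes, Solving stochastic mathematical programs with complementarity constraints using simulation, *Math. Oper. Res.*, Vol. 31, pp. 739–760, 2006.

[3] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, Extendability of continuous maps is undecidable, arXiv:1302.2370.

[4] R. Cibulka, M. Fabian and A. Y. Kruger, On semiregularity of mappings, arXiv:1711.04420.

[5] R. Durrett, *Probability: Theory and Examples*, 5th edition, Cambridge University Press, 2019.

[6] C. G. Esseen, On the concentration function of a sum of independent random variables, *Z. Wahrsch. Verw. Gebiete*, Vol. 9, pp. 290–308, 1968.

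[7] P. Franek and M. Krčál, Robust satisfiability of systems of equations, arXiv:1402.0858.

[8] M. S. Gowda and J.-S. Pang, Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory, *Math. Oper. Res.*, Vol. 19, pp. 831–879, 1994.

[9] A. F. Izmailov and M. Jelitte, Covering for set-valued mappings in the absence of metric regularity, Optimization Online, 2026.

[10] L. M. Kelly and L. T. Watson, Q-matrices and spherical geometry, *Linear Algebra Appl.*, Vol. 25, pp. 175–189, 1979.

[11] A. J. King and R. T. Rockafellar, Asymptotic theory for solutions in statistical estimation and stochastic programming, *Math. Oper. Res.*, Vol. 18, pp. 148–162, 1993.

[12] T. Lew, R. Bonalli and M. Pavone, Sample average approximation for stochastic programming with equality constraints, arXiv:2206.09963.

[13] Y. Liu, H. Xu and J. J. Ye, Penalized sample average approximation methods for stochastic mathematical programs with complementarity constraints, *Math. Oper. Res.*, Vol. 36, pp. 670–694, 2011.

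[14] F. Meng and H. Xu, Exponential convergence of sample average approximation methods for a class of stochastic mathematical programs with complementarity constraints, *J. Comput. Math.*, Vol. 24, pp. 733–748, 2006.

[15] S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM J. Numer. Anal.*, Vol. 13, pp. 497–513, 1976.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[17] A. Shapiro and H. Xu, Stochastic mathematical programs with equilibrium constraints, modeling and sample average approximation, *Optimization*, Vol. 57, pp. 395–418, 2008.

## Appendix

**Proof of Lemma 2.4.** Choose a finite arrangement of linear hyperplanes in $\mathbb R^n$, including the coordinate hyperplanes, such that $\mathcal K$ is a union of its closed cells. These cells form a fan $\Delta_0$ of pointed cones. In the same way choose an arrangement in $\mathbb R^m$ such that each $AP$, $P\in\Delta_0$, is a union of cells. Triangulate it to obtain $\Sigma$.

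The cones $P\cap A^{-1}\sigma$, with $P\in\Delta_0$ and $\sigma\in\Sigma$, form a fan $\Delta_1$ of pointed cones with support $\mathcal K$. The image of such a cone is $AP\cap\sigma$. This is a convex union of faces of the simplicial cone $\sigma$, and hence a face. In particular, each ray of $\Delta_1$ maps to $\{0\}$ or onto a ray of $\Sigma$.

Triangulate $\Delta_1$ without adding rays, and scale the generators so that each nonzero image is one of the $e_j$. The resulting fan $\Delta$ has the required properties. For rational data, each step is a finite rational polyhedral computation. ∎
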